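\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\Was}{\mathrm{Was}}
\newcommand{\Mom}{\mathrm{Mom}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{Central Limit Theorems for Random Sequences\\ Sampled with Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cut a binary sequence into blocks of lengths $1,2,3,\ldots$ and normalize the block sums. Vuerinckx and Moreau showed that the resulting samples are asymptotically normal whenever the sequence is Schnorr random. We ask how far from normal they can be made by someone who first reads the sequence and then chooses strictly increasing block lengths $n_k$. We determine the answer up to constant factors. Suppose that $n_K\leq Ke^{\lambda K}$, where $1/(2K)\leq\lambda\leq 1$. For every Schnorr random sequence and all large $K$, the largest attainable error in the distribution function of the first $K$ samples has order $\lambda^{1/4}(\log(e/\lambda))^{7/8}$. In the $1$-Wasserstein distance, and in each fixed moment of order at least two, it has order $\lambda^{1/4}$. For strictly increasing lengths with $n_k\leq 2k$, the worst rate for the distribution function is $K^{-1/4}(\log K)^{7/8}$, and a single choice of lengths attains it. The central limit theorem holds simultaneously for all strictly increasing lengths of subexponential growth, computable or not, whereas every positive exponential growth rate leaves room for a counterexample.
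\end{abstract}

\section{Introduction}

A statistical law for an individual binary sequence has two ingredients: the sequence, and a rule that extracts data from it. For the law of large numbers, the second ingredient has been studied since von Mises introduced selection rules (see Downey and Hirschfeldt \cite{DH}). Weiss and Kamae determined which sets of positions of positive lower density preserve normality (see \cite{Kamae}), and Takahashi \cite{Takahashi} proved algorithmic analogues of their theorem.

For the central limit theorem (CLT), a rule of this kind was proposed by Vuerinckx and Moreau \cite{VM}. They cut the sequence into consecutive blocks of lengths $n_k=k$ and regard the normalized block sums as samples. For every Martin-L\"of random sequence, and even every Schnorr random one, the empirical moments and distribution function of these samples converge to those of the normal law. They note that any computable lengths tending effectively to infinity would serve equally well. In all these versions the lengths are fixed without reference to the sequence. How much can the outcome be changed if the increasing lengths are chosen after the sequence has been read?

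We answer this question for the first $K$ samples under the constraint $n_1<\dots<n_K\leq Ke^{\lambda K}$, throughout the range $1/(2K)\leq\lambda\leq1$. For every Schnorr random sequence and all large $K$, the largest possible errors have the orders
\[
\lambda^{1/4}\big(\log(e/\lambda)\big)^{7/8}\quad\text{for the distribution function},\qquad
\lambda^{1/4}\quad\text{for each moment of order }p\geq2 .
\]
Even increasing lengths between $k$ and $2k$ can thus slow the convergence of the distribution function from about $K^{-1/2}$ to $K^{-1/4}(\log K)^{7/8}$, but no further.

The exponents have the following informal explanation. Increasing lengths correspond to a convex sequence of cut points. Within a stretch of $m$ blocks, convexity lets us move the cut points by about $\delta=\lambda m^2$ block lengths. For $\delta\leq1$ this changes the signs of about $m\sqrt\delta$ samples. By keeping the better of the two versions we gain $(m\sqrt\delta)^{1/2}=m\lambda^{1/4}$ positive signs, so the gain per sample is the same at every scale $m$. There are $J\asymp\log(1/\lambda)$ useful scales, and they can be combined if each move is reduced by a factor $\sqrt J$. The total gain per sample is then $J(\lambda/\sqrt J)^{1/4}=\lambda^{1/4}J^{7/8}$. For a moment, only the largest scales matter.

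Apart from \cite{VM}, the closest results that we know concern the quadratic variation of Brownian motion, which corresponds to our second moment. Davis, Ob\l\'oj and Siorpaes \cite{DOS} showed that unrestricted path-dependent partitions can produce an essentially arbitrary quadratic variation. Cont and Das \cite{CD} studied its invariance along prescribed balanced partitions. Cont \cite{Cont} proved convergence uniformly over all shifted equally spaced grids, with a quantitative estimate, and deduced invariance under small perturbations of these grids. Such grids form a two-parameter family, whereas our rates come from the many independent choices that a convex sequence allows.

The mechanism behind the fractional power of the logarithm was discovered by Leighton and Shor \cite{LS} in the grid matching problem, where the power is $3/4$. See also Talagrand \cite{Talagrand}, Ding and Wirth \cite{DW}, and Otto, Palmieri and Wagner \cite{OPW}. Our lower bound adapts the scale-by-scale constructions in this literature. Our upper bound is a chaining argument with code lengths, in the spirit of \cite{Talagrand} and of Audibert and Bousquet \cite{AB}. Its geometric input is an estimate, summed over all scales, for the approximation of a convex sequence by quadratic polynomials.

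Section \ref{upper_section} states the main theorem and proves the upper bounds. Section \ref{lower_section} constructs the schemes that attain them.

\section{Preliminaries}\label{preliminaries}

\textbf{Notation and sampling schemes} For $\omega\in2^\N$ put $r_i=2\omega_i-1$. Probabilities refer to the fair coin-tossing measure. A \textit{block} is a nonempty interval $B=(a,b]$ of positions, and
\[ X(B)=|B|^{-1/2}\sum_{i\in B}r_i. \]
A \textit{scheme} is a finite or infinite sequence of positive integers $n_1,n_2,\ldots$. It has \textit{cut points} $t_k=n_1+\dots+n_k$, with $t_0=0$, blocks $B_k=(t_{k-1},t_k]$ and \textit{samples} $X_k=X(B_k)$. It is \textit{increasing} if $n_1<n_2<\cdots$, in which case $n_k\geq k$.

Let $\widehat F_K$ be the empirical distribution function of $X_1,\ldots,X_K$. Let $\Phi$ and $\nu_p$ be the distribution function and the $p$-th moment of the standard normal law. For integers $p\geq0$ we measure the error by
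\begin{gather*}
\Kol_K=\sup_x|\widehat F_K(x)-\Phi(x)|,\qquad
\Was_{K,p}=\int_\R(1+|x|)^p\,|\widehat F_K(x)-\Phi(x)|\,dx,\\
\Mom_{K,p}=\frac{X_1^p+\dots+X_K^p}{K}-\nu_p .
\end{gather*}
Here $\Was_{K,0}$ is the $1$-Wasserstein distance. Integration by parts gives $|\Mom_{K,p}|\leq p\,\Was_{K,p}$.

We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants are absolute, except that they may depend on $p$ when an exponent $p$ is involved. Powers of two may have negative exponents.

\medskip

\textbf{Algorithmic randomness} A \textit{Schnorr test} is a uniformly effectively open sequence $(U_n)$ whose measures are uniformly computable and satisfy $P(U_n)\leq2^{-n}$. A sequence is \textit{Schnorr random} if it avoids $\bigcap_nU_n$ for every such test. Every Martin-L\"of random sequence is Schnorr random \cite{DH}. Randomness enters our proofs only through the following standard form of the Borel--Cantelli lemma.

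\begin{lemma}\label{BC}
Let $Z_K:2^\N\to\R$ be uniformly computable functions, each depending on a finite number of initial digits that is computable from $K$. If $P(Z_K>1)=O(K^{-2})$, then every Schnorr random $\omega$ satisfies $Z_K(\omega)\leq2$ for all large $K$.
\end{lemma}
\begin{proof}
By approximating the finitely many values of $Z_K$, we compute a clopen set $V_K$ with $\{Z_K>2\}\subseteq V_K\subseteq\{Z_K>1\}$. For a large integer $C$, the sets $U_n=\bigcup_{K\geq C2^n}V_K$ form a Schnorr test: their measures are computable because the tails of $\sum_KP(V_K)$ have a computable bound. A sequence that lies in infinitely many $V_K$ lies in every $U_n$.
\end{proof}

Consequently, a positive computable upper or lower bound on such a function that fails with probability $O(K^{-2})$ holds eventually for every Schnorr random sequence, at the cost of a factor $2$.

\medskip

\textbf{Probability theory} Let $\|\cdot\|_{\psi_2}$ denote the subgaussian norm (see Vershynin \cite{Vershynin}). We use the following known facts.
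\begin{enumerate}[label=(P\arabic*)]
\item The largest absolute partial sum of $n$ independent signs has $\psi_2$-norm $O(\sqrt n)$. A centered variable $\xi$ satisfies $\log\E e^{\theta\xi}\lesssim\theta^2\|\xi\|_{\psi_2}^2$ for all $\theta$, and $\log\E e^{\theta\xi}\lesssim\theta^2\E\xi^2$ if $|\theta\xi|\leq4$.
\item If $f$ has total variation at most $\Gamma$, then $|\E f(X(B))-\int f\,d\Phi|\lesssim\Gamma|B|^{-1/2}$ (Berry--Esseen). Also $\E X(B)^p=\nu_p+O(1/|B|)$ \cite[Lemma 3.3]{VM}. A sum of $n\geq4$ independent signs takes each value with probability $\lesssim n^{-1/2}$. It takes each value in $[-2\sqrt n,2\sqrt n]$ of the parity of $n$ with probability $\gtrsim n^{-1/2}$.
\item (Finner \cite{Finner}) If $g_1,\ldots,g_n\geq0$ are functions of $\omega$ and each digit is used by at most two of them, then $\E\prod_kg_k\leq\prod_k(\E g_k^2)^{1/2}$.
\item (Dudley's inequality, see \cite[Section 8.1]{Vershynin}) Let $\mathcal V$ be a finite set of unit vectors with Euclidean covering numbers $N(\epsilon)$. For $u\geq1$, with probability at least $1-2e^{-u^2}$,
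\[ \max_{v\in\mathcal V}\sum_iv_ir_i\lesssim\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon+u. \]
\end{enumerate}

\section{A central limit theorem for increasing schemes}\label{upper_section}
\subsection{Main theorem and proof}

Let $\cS(K,\lambda)$ be the set of increasing schemes $n_1<\dots<n_K$ with $n_K\leq Ke^{\lambda K}$. For $\lambda=0$ it contains only the scheme $n_k=k$ of \cite{VM}. For $\lambda=(\log2)/K$ the condition reads $n_K\leq2K$. Put
\[ \Psi(\lambda)=\lambda^{1/4}\big(\log(e/\lambda)\big)^{7/8},\qquad 0<\lambda\leq1. \]

\begin{theorem}\label{main_result}
Let $\omega$ be Schnorr random and let $p\geq2$ be an integer. There is a $K_0=K_0(\omega,p)$ such that the following hold for all $K\geq K_0$ and all $\lambda\in[1/(2K),1]$, with maxima taken over $\cS(K,\lambda)$.
\begin{enumerate}
\item For absolute constants $c,C>0$,
\[ c\,\Psi(\lambda)\leq\max\Kol_K\leq C\,\Psi(\lambda). \]
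\item For constants $c_p,C_p>0$ that depend only on $p$, each of
\[ \max\Was_{K,0},\qquad\max\Was_{K,p},\qquad\max\Mom_{K,p},\qquad\max(-\Mom_{K,p}) \]
lies between $c_p\lambda^{1/4}$ and $C_p\lambda^{1/4}$.
\end{enumerate}
\end{theorem}

In particular, for a Schnorr random sequence, the distribution function and all moments converge along every increasing scheme with $\log n_k=o(k)$, however that scheme depends on $\omega$.

The maxima are nondecreasing in $\lambda$, and the rates change by a bounded factor when $\lambda$ is doubled. We therefore only need the $O(\log K)$ powers of two $\lambda\in[1/(4K),1]$. By Lemma \ref{BC}, it suffices to show that the bounds for each such $\lambda$ fail with probability $O(K^{-3})$. We do this for the upper bounds here and for the lower bounds in Section \ref{lower_section}.

We need three lemmas, whose proofs follow the main argument. The first describes the effect of moving the endpoints of one block. Let $\osc_f(B,d)$ be the maximum of $|f(X(B'))-f(X(B))|$ over the blocks $B'$ whose endpoints are within $d$ of those of $B$.

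\begin{lemma}\label{local_lemma}
Let $d$ be an integer with $1\leq d\leq|B|/4$, and put $\delta=d/|B|$.
\begin{enumerate}[noitemsep]
\item If $f$ is $\Gamma$-Lipschitz, then $\|\osc_f(B,d)\|_{\psi_2}\lesssim\Gamma\sqrt\delta$. If also $|f'(x)|\leq(1+|x|)^p$, then $\E\osc_f(B,d)^2\lesssim\delta$.
\item If $f=\mathbf 1_{(-\infty,x]}$, then $P(\osc_f(B,d)\neq0)\lesssim\sqrt\delta$, uniformly in $x$.
\end{enumerate}
\end{lemma}

The second lemma controls large samples.

\begin{lemma}\label{tail_lemma}
With probability $1-O(K^{-3})$, every scheme in $\cS(K,1)$ satisfies
\[ \#\{k\leq K:|X_k|\geq y\}\leq Ke^{1-cy^2}\qquad\text{for all }y\geq0, \]
where $c>0$ is absolute.
\end{lemma}

The third lemma is deterministic. For an interval of indices $I=(a,a+m]$, let
\[ e_I=\min_{\deg Q\leq2}\ \max_{a\leq k\leq a+m}|t_k-Q(k)| \]
be the error of the best quadratic approximation to the cut points.

\begin{lemma}\label{quad_lemma}
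Let $M\geq2$ be a power of two, let $n_0\leq n_1\leq\dots\leq n_M$ and $t_k-t_{k-1}=n_k$, and put $V=(n_M-n_0)/M$. For $m=2,4,\ldots,M$, let $\alpha_m$ be the average of $(e_I/m^2)^{2/3}$ over the dyadic intervals $I\subseteq(0,M]$ of length $m$. Then
\[ \alpha_m\leq V^{2/3}\qquad\text{and}\qquad\sum_m\alpha_m\lesssim(V\log M)^{2/3}. \]
\end{lemma}

Summing the first bound would only give $V^{2/3}\log M$. The saving in the second bound is responsible for the exponent $7/8$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{main_result}]
If $\lambda$ exceeds a fixed positive constant, the bounds follow from $\Kol_K\leq1$ and Lemma \ref{tail_lemma}. We therefore assume that $\lambda\geq1/(4K)$ is sufficiently small, and put $\ell=\log(1/\lambda)$. We treat two kinds of test function $f$ together, one with a jump and one Lipschitz.
\begin{itemize}
\item[(J)] $f=\mathbf 1_{(-\infty,x]}$. Let $\eta$ be the largest power of two with $\eta^4\leq\lambda\ell^{-1/2}$, and let $\Gamma=1$.
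\item[(L)] $f$ is Lipschitz, $f(0)=0$ and $|f'(x)|\leq(1+|x|)^p\mathbf 1_{\{|x|\leq\ell\}}$. Let $\eta$ be the largest power of two with $\eta^4\leq\lambda$, and let $\Gamma=2(1+\ell)^{p+1}$.
\end{itemize}
In both cases $\Gamma$ bounds the total variation of $f$. In case (L) it also bounds the Lipschitz constant. We will show that for each fixed $f$, outside an event of probability $O(\ell e^{-K\eta^2})$, all schemes in $\cS(K,\lambda)$ satisfy
\begin{align}\label{goal}
\left|\frac1K\sum_{k\leq K}f(X_k)-\int f\,d\Phi\right|\lesssim
\begin{cases}\eta\ell&\text{in case (J)},\\ \eta&\text{in case (L)}.\end{cases}
\end{align}

Let us first see why this is enough. In both cases $K\eta^2\gtrsim K^{1/3}$. In case (J), apply \eqref{goal} at the points $x=\Phi^{-1}(i\eta)$ for $0<i<1/\eta$. Monotonicity of $\widehat F_K$ then gives $\Kol_K\lesssim\eta\ell\asymp\Psi(\lambda)$.

The functions in case (L) have an $\eta$-net in the supremum norm whose cardinality has logarithm $O(\ell^{p+1}/\eta)$. This is at most $K\eta^2/2$, because $K\eta^4\gtrsim1$. Hence \eqref{goal} holds for all these functions at once with probability $1-O(K^{-3})$. The supremum of its left side over $f$ is $\int_{-\ell}^\ell(1+|x|)^p|\widehat F_K-\Phi|\,dx$, and the integral over $|x|>\ell$ is $O(\lambda)$ by Lemma \ref{tail_lemma}. Thus $\Was_{K,p}\lesssim\lambda^{1/4}$, which implies the other upper bounds in part 2.

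\medskip

\textit{Step 1: Windows.} Let $M$ be the largest power of two with $M\leq\lambda^{-3/5}$. Note that $M\geq\eta^{-2}$. The \textit{windows} are the index intervals $(vM,(v+1)M]$ with $v\geq1$ and $(v+1)M\leq K$. Given a scheme, let $\sigma_v\geq M$ be the largest power of two not exceeding $n_{vM}$, and put $\Lambda_v=\log(n_{(v+1)M}/n_{vM})$.

There are at most $2^{-i}K/M$ windows with $2^{-i-1}K<vM\leq2^{-i}K$. Their values $\Lambda_v$ add up to at most $\log(2^{i+1}n_K/K)\lesssim(i+1)\lambda K$. By H\"older's inequality,
\begin{align}\label{budget}
\sum_v\Lambda_v^{2/3}\lesssim\sum_{i\geq0}\Big(\frac{K}{2^iM}\Big)^{1/3}\big((i+1)\lambda K\big)^{2/3}\lesssim\frac KM(\lambda M)^{2/3}.
\end{align}
Call a window \textit{good} if $\Lambda_v\leq\log2$. Its block lengths then lie in $[\sigma_v,4\sigma_v]$. Let $\cG$ consist of the indices in good windows, without the first four and the last four of each window. By \eqref{budget},
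\begin{align}\label{discard}
K-|\cG|\lesssim K(\lambda M)^{2/3}+M+K/M\lesssim K\lambda^{4/15}.
\end{align}

\textit{Step 2: Approximating the cut points.} For each power of two $m$ with $1/\eta\leq m\leq M$, divide the good windows into \textit{cells} of $m$ consecutive indices. If $|I|<M$, let $I^+$ be the cell of length $2|I|$ that contains $I$. For a cell $I$ of length $m$ in window $v$, write $\sigma=\sigma_v$ and define a precision and a weight by
\[ q_I=\eta^4m^2\sigma,\qquad w_I=1+(e_I/q_I)^{2/3}. \]
Then $q_I$ is a power of two, $q_I\geq\eta^2M\geq1$, and $w_I\lesssim w_{I^+}$. Put
\[ A_m=1+\frac mK\sum_{|I|\geq m}w_I . \]
Apply Lemma \ref{quad_lemma} in each good window, where $V\lesssim\sigma_v\Lambda_v/M$, and sum over the windows using \eqref{budget}. The quantity $(m/K)\sum_{|I|=m}w_I$ is then $\lesssim1+(\lambda/\eta^4)^{2/3}$, and its sum over $m$ is $\lesssim\ell+(\ell\lambda/\eta^4)^{2/3}$. The corresponding quantity for length $m'\geq m$ enters $A_m$ with the geometric factor $m/m'$. By the choice of $\eta$, we obtain
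\begin{align}\label{weights}
\sum_mA_m\lesssim\ell\quad\text{in case (J)},\qquad\max_mA_m\lesssim1\quad\text{in case (L)}.
\end{align}

For $I=(a,a+m]$, let $Q_I$ be the polynomial of degree at most two that equals $q_I\lfloor t_k/q_I\rfloor$ at the three \textit{nodes} $k=a,\ a+m/2,\ a+m$. Interpolation at these nodes is bounded in the supremum norm, so
\begin{align}\label{approx}
|t_k-Q_I(k)|+1\lesssim e_I+q_I\lesssim q_Iw_I^{3/2}\qquad(a\leq k\leq a+m).
\end{align}
For $m\leq\eta^{-2}$ and $k\in I$, define the approximating block $B_k^m=(\lfloor Q_I(k-1)\rfloor,\lfloor Q_I(k)\rfloor]$.

We check the sizes and positions of these blocks. The mean slopes $x,y$ of $(t_k)$ on the two halves of $I$ satisfy $\sigma\leq x\leq y\leq\min(2x,4\sigma)$. Without rounding, the derivative of the interpolating polynomial would lie between $(3x-y)/2\geq\sigma/2$ and $(3y-x)/2\leq6\sigma$. Rounding the nodal values changes it by $O(q_I/m)=O(\eta^2\sigma)$. Hence
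\[ \sigma/3\leq|B_k^m|\leq7\sigma. \]
Adjacent cells of a window use the same value at their common node, so the blocks $B_k^m$ of a window are consecutive. They start at most $q_I\leq\sigma$ positions before $t_{vM}$ and end no later than $t_{(v+1)M}$. For $k\in\cG$, the block $B_k^m$ therefore stays inside $(t_{vM},t_{(v+1)M}]$ even when it is enlarged by $\sigma/12$ on both sides. It follows that, for fixed $m$, the blocks $B_k^m$ with $k\in\cG$ are disjoint, and each position lies in at most two of their enlargements.

\medskip

\textit{Step 3: A union bound over codes.} We describe the approximations by lists of integers. The \textit{header} records, for each window $v$ in order:
\begin{itemize}[noitemsep]
\item whether it is good, and the integer $\log_2(\sigma_v/\sigma_{v-1})$, where $\sigma_0=1$;
\item the integer $\lfloor t_{vM}/\sigma_v\rfloor-\lfloor t_{(v-1)M}/\sigma_v\rfloor$;
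\item if it is good, the integers $\lfloor t_k/\sigma_v\rfloor-\lfloor t_{vM}/\sigma_v\rfloor$ at its other two nodes.
\end{itemize}
The integers in the last two items are $O(M)$. Since $\sigma_{v-1}$ divides $\sigma_v$, and $\sigma_v$ divides $q_I$ when $|I|=M$, the header determines $Q_I$ for all cells of length $M$.

The \textit{level-$m$ code} starts with the header. It then lists, for the cells $I$ of lengths $M/2,M/4,\ldots,m$ in turn, the integers $\lfloor t_k/q_I\rfloor-\lfloor Q_{I^+}(k)/q_I\rfloor$ at the nodes of $I$. These are $O(w_{I^+}^{3/2})$ by \eqref{approx}. It ends with the integers $\lceil w_I\rceil$ for all cells with $|I|\geq m$. The code determines $\cG$, as well as $q_I$, $Q_I$ and $\lceil w_I\rceil$ for all these cells.

Give a code with entries $z_j$ the cost $L=\sum_j3\log(2+|z_j|)$. No level-$m$ code is a proper initial segment of another, and $\sum_{z\in\mathbb Z}(2+|z|)^{-3}\leq1$. Hence the sum of $e^{-L}$ over all level-$m$ codes is at most $1$. The header costs $O(K\ell/M+\log n_K)$. This is $O(K\eta^2)$, since $\log n_K\leq\lambda K+\log K\lesssim K\lambda\ell$. The remaining entries cost $O(\sum_{|I|\geq m}w_I)$. Thus
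\[ L+K\eta^2\lesssim KA_m/m\qquad\text{for }m\leq\eta^{-2}. \]

Fix such an $m$ and a number $\theta>0$. Suppose that each level-$m$ code specifies random variables $\xi_k$, $k\in\cG$, in such a way that each digit is used by at most two of them. By (P3) and Markov's inequality, for a given code the event
\[ \theta\sum_k\xi_k>L+K\eta^2+\frac12\sum_k\log\E e^{2\theta\xi_k} \]
has probability at most $e^{-L-K\eta^2}$. Summing over codes, we find that outside an event of probability $e^{-K\eta^2}$, all schemes satisfy
\begin{align}\label{union}
\sum_{k\in\cG}\xi_k\leq\frac{CKA_m}{m\theta}+\frac1{2\theta}\sum_{k\in\cG}\log\E e^{2\theta\xi_k}.
\end{align}
The expectations are computed with the code held fixed. We will apply \eqref{union} a total of $O(\ell)$ times.

\medskip

\textit{Step 4: Chaining.} Put $Y_k^m=f(X(B_k^m))-\E f(X(B_k^m))$. We begin at $m=\eta^{-2}$, with $\xi_k=\pm Y_k^m$ and $\theta=\eta$. Here $\theta|\xi_k|\leq\eta\Gamma\leq1$ and $\E\xi_k^2\lesssim1$. By (P1) and \eqref{union},
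\begin{align}\label{start}
\Big|\sum_{k\in\cG}Y_k^m\Big|\lesssim K\eta A_m\qquad(m=\eta^{-2}).
\end{align}

Next let $1/\eta\leq m<\eta^{-2}$, put $\rho=\eta^2m$, and take $\xi_k=\pm(Y_k^m-Y_k^{2m})$. Each digit is used by at most two of these variables, and $|\xi_k|\leq2\Gamma$. Let $w(k)$ be the weight of the cell of length $2m$ that contains $k$, so that $\sum_kw(k)\leq2KA_m$. By \eqref{approx}, the endpoints of $B_k^m$ and $B_k^{2m}$ differ by $O(\rho^2w(k)^{3/2}\sigma)$. The estimates of Lemma \ref{local_lemma} therefore apply to $f(X(B_k^m))-f(X(B_k^{2m}))$ with
\[ \delta_k=\min\big(1,\rho^2w(k)^{3/2}\big) \]
in place of $\delta$. (If the displacement is too large for that lemma, then $\delta_k\gtrsim1$ and the estimates are trivial.)

In case (J) this gives $\E\xi_k^2\lesssim\sqrt{\delta_k}\leq\rho\,w(k)$. With $\theta=\eta/\rho\leq1$, inequality \eqref{union} becomes
\[ \sum_k\xi_k\lesssim\frac{KA_m}{m\theta}+\theta\rho KA_m=2K\eta A_m . \]
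By \eqref{weights}, these bounds add up to $O(K\eta\ell)$.

In case (L) we have $\E\xi_k^2\lesssim\delta_k$ and $\|\xi_k\|_{\psi_2}^2\lesssim\Gamma^2\delta_k$, where $\delta_k\leq\delta_k^{2/3}\leq\rho^{4/3}w(k)$. Take $\theta=\eta\rho^{-7/6}$. If $\rho\geq\sqrt\eta$, then $\theta\Gamma\leq\eta^{5/12}\Gamma\leq1$. The variance bound in (P1), together with \eqref{weights}, then gives
\[ \sum_k\xi_k\lesssim\frac K{m\theta}+\theta\rho^{4/3}K=2K\eta\rho^{1/6}. \]
If $\rho<\sqrt\eta$, the subgaussian bound in (P1) gives the same estimate with an extra factor $\Gamma^2$. Since $\rho$ runs through powers of two below $1$, the total is $O(K\eta(1+\Gamma^2\eta^{1/12}))=O(K\eta)$.

Combining these estimates with \eqref{start}, we find that $|\sum_{k\in\cG}Y_k^{1/\eta}|$ is $O(K\eta\ell)$ in case (J) and $O(K\eta)$ in case (L).

\medskip

\textit{Step 5: Returning to the true blocks.} Let $m=1/\eta$, so that $q_I=\eta^2\sigma$ on cells of this length. By \eqref{approx}, the endpoints of $B_k$ and $B_k^m$ for $k\in I$ differ by at most
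\[ d_I=\big\lceil C\eta^2\sigma\lceil w_I\rceil^{3/2}\big\rceil, \]
a number determined by the code. Call $I$ \textit{rough} if $d_I>\eta^{1/4}\sigma$. A rough cell has $w_I\gtrsim\eta^{-7/6}$, so the rough cells contain $O(\eta^{7/6}KA_m)$ indices. Their contribution to $\sum_{k\in\cG}|f(X_k)-f(X(B_k^m))|$ is $O(\Gamma\eta^{7/6}KA_m)=O(K\eta A_m)$.

Put $\xi_k=0$ on rough cells and $\xi_k=\osc_f(B_k^m,d_I)$ on the others. On the latter $d_I\leq\sigma/12\leq|B_k^m|/4$, so Lemma \ref{local_lemma} applies and each digit is used at most twice. We claim that
\[ \log\E e^{2\xi_k}\lesssim\sqrt{d_I/\sigma}\lesssim\eta\,w_I . \]
In case (J) this holds because $\xi_k\in\{0,1\}$. In case (L) we have $\|\xi_k\|_{\psi_2}\lesssim\Gamma\eta^{1/8}\leq1$, and hence $\E e^{2\xi_k}-1\leq2\|\xi_k\|_2\|e^{2\xi_k}\|_2\lesssim\sqrt{d_I/\sigma}$. Now \eqref{union} with $\theta=1$ gives $\sum_k\xi_k\lesssim K\eta A_m$. Therefore
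\[ \sum_{k\in\cG}\big|f(X_k)-f(X(B_k^m))\big|\lesssim K\eta A_m, \]
which is of the required order by \eqref{weights}.

Finally, (P2) gives $|\E f(X(B_k^m))-\int f\,d\Phi|\lesssim\Gamma M^{-1/2}\lesssim\Gamma\lambda^{3/10}$. By \eqref{discard}, the indices outside $\cG$ contribute $O(\Gamma\lambda^{4/15})$ to the left side of \eqref{goal}. Both errors are $O(\eta)$, since $3/10$ and $4/15$ exceed $1/4$. This proves \eqref{goal}.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{local_lemma}]
Put $n=|B|$. Remove $d$ positions from each end of $B$, and let $Y$ be the sum of the remaining signs, of which there are at least $n/2$. The sum over any admissible $B'$ differs from $Y$ by at most $U$, where $U$ is the sum of the largest absolute partial sums over at most $2d$ positions on either side of the remaining interval. The variable $U$ is independent of $Y$, and $\|U\|_{\psi_2}\lesssim\sqrt d$ by (P1). Also $|\sqrt{|B'|}-\sqrt n|\leq2\delta\sqrt n$. Hence
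\[ Z:=\max_{B'}|X(B')-X(B)|\lesssim\frac{U+\delta|Y|}{\sqrt n},\qquad\text{so that}\quad\|Z\|_{\psi_2}\lesssim\sqrt\delta . \]
Part 1 follows from $\osc_f(B,d)\leq\Gamma Z$, from $\osc_f(B,d)\leq Z(1+|X(B)|+Z)^p$, and from the Cauchy--Schwarz inequality.

For part 2, suppose first that $|x|\leq\delta^{-1/2}$. If the indicator takes both values on admissible blocks, then $|Y-x\sqrt n|\leq U+2|x|\delta\sqrt n$. Conditioning on $U$ and using (P2), we see that this has probability $\lesssim(1+\E U)/\sqrt n+|x|\delta\lesssim\sqrt\delta$. If $|x|>\delta^{-1/2}$, a change of the indicator forces $|X(B)|+Z\geq|x|$. This has probability $\lesssim1/|x|\leq\sqrt\delta$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail_lemma}]
Fix $1\leq j\leq K$ and write $u_B=\mathbf 1_B/\sqrt{|B|}$. Let $\mathcal V$ be the set of unit vectors
\[ j^{-1/2}\sum_{i=1}^j\pm u_{B_{k_i}},\qquad k_1<\dots<k_j\leq K, \]
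that arise from schemes in $\cS(K,1)$. Let $\tau_i$ be the largest power of two not exceeding $n_{k_i}$. For an integer $h\geq0$, record the indices $k_i$, the signs, the numbers $\tau_i$, and $\lfloor4^ht/\tau_i\rfloor$ for both endpoints $t$ of $B_{k_i}$.

We count the records, starting with $h=0$. There are at most $(2eK/j)^j$ choices of indices and signs. The exponents of the $\tau_i$ are nondecreasing and at most $3K$, so they have at most $\binom{3K+j}{j}\leq(4eK/j)^j$ choices. The left endpoint of $B_{k_i}$ exceeds the preceding left endpoint by at most $2\tau_i(k_i-k_{i-1})$; for $i=1$ we use $k_0=0$ and the position $0$. Since $\tau_{i-1}$ divides $\tau_i$ for $i\geq2$, the earlier entries leave at most $4(k_i-k_{i-1})$ choices for the left entry. There are then at most $3$ choices for the right entry. Moreover, $\prod_i(k_i-k_{i-1})\leq(K/j)^j$. For general $h$ there are thus at most $(CK/j)^{3j}16^{hj}$ records.

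If two vectors have the same record, their corresponding blocks satisfy
\[ \|u_B-u_{B'}\|^2\leq\frac{2|B\triangle B'|}{|B\cup B'|}\leq4\cdot4^{-h}. \]
Each position occurs in at most two of the $j$ differences $u_B-u_{B'}$, so the two vectors are at distance $O(2^{-h})$. The entropy integral of $\mathcal V$ is therefore $O(\sqrt{j\log(eK/j)})$.

Apply (P4) with $u=2\sqrt{\log K}$, and note that $j\log(eK/j)\geq\log K$. With probability $1-O(K^{-4})$, for every scheme, the sum of the $j$ largest $|X_k|$ is $O(j\sqrt{\log(eK/j)})$. The $j$-th largest is then $O(\sqrt{\log(eK/j)})$. A union bound over $j$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad_lemma}]
For a dyadic interval $I=(a,a+m]$, put $V_I=(n_{a+m}-n_a)/m\geq0$. For each length $m$, the average of $V_I$ is $V$. Approximating $t_k$ by $t_a+(k-a)n_a$ gives $e_I\leq m^2V_I$. The first bound follows from Jensen's inequality.

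The values for the two halves of $I$ are $V_I\pm D_I$, where $0\leq D_I\leq V_I$. At the midpoint of $I$, the sequence $(n_k)$ differs by $|I|D_I/2$ from its linear interpolant between the endpoints. Repeating the bisection expresses the difference between $(n_k)$ and this interpolant as a sum of tent functions. There is one tent of height $|I'|D_{I'}/2$ on each dyadic $I'\subseteq I$ of length at least $2$. The partial sums of the linear interpolant form a quadratic polynomial, so
\[ e_I\leq\sum_{I'\subseteq I}|I'|^2D_{I'} . \]
Let $\beta_m$ be the average of $D_I^{2/3}$ over the intervals of length $m$. Subadditivity of $x^{2/3}$ gives
\[ \alpha_m\leq\sum_{m'\leq m}\Big(\frac{m'}m\Big)^{4/3}\frac m{m'}\,\beta_{m'},\qquad\text{and hence}\quad\sum_m\alpha_m\lesssim\sum_m\beta_m . \]

The numbers $V_I$ form a nonnegative dyadic martingale, and we use a standard concavity argument for its square function. The binomial series gives, with $0/0=0$,
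\[ \frac{(V_I+D_I)^{2/3}+(V_I-D_I)^{2/3}}2\leq V_I^{2/3}-\frac{D_I^2}{9V_I^{4/3}} . \]
By telescoping, the averages of $D_I^2/V_I^{4/3}$ over the different lengths add up to at most $9V^{2/3}$. The averages of $V_I^{2/3}$ add up to at most $V^{2/3}\log_2M$. Since $D_I^{2/3}=(D_I^2/V_I^{4/3})^{1/3}(V_I^{2/3})^{2/3}$, H\"older's inequality yields
\[ \sum_m\beta_m\leq(9V^{2/3})^{1/3}(V^{2/3}\log_2M)^{2/3}\lesssim(V\log M)^{2/3}.\qedhere \]
\end{proof}

\subsection{Alternative versions}\label{variations_section}

We consider three variations that clarify the hypotheses of Theorem \ref{main_result}. In each of them $\omega$ is Schnorr random.

\medskip

\underline{A fixed scheme}: For one computable increasing scheme, the samples are independent, and (P2) gives $|\E\widehat F_K(x)-\Phi(x)|\lesssim K^{-1/2}$. Hoeffding's inequality at the points $\Phi^{-1}(i/K)$ and Lemma \ref{BC} give $\Kol_K\lesssim\sqrt{(\log K)/K}$ for large $K$. The slower rate in Theorem \ref{main_result} is thus caused by the freedom to choose the scheme.

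\medskip

\underline{Schemes that are not monotone}: The condition $k\leq n_k\leq2k$ alone does not imply the CLT. Take $n_k=k$ if the next $k$ signs have a positive sum, and $n_k=2k$ otherwise. The samples are independent, and $P(X_k>0)\to1/2+1/8$. By Hoeffding's inequality and Lemma \ref{BC}, $\widehat F_K(0)\to3/8$.

\medskip

\underline{The first moment}: The restriction $p\geq2$ is necessary. For large $K$ and all $\lambda\in[1/(2K),1]$,
\[ \max_{\cS(K,\lambda)}|\Mom_{K,1}|\lesssim\sqrt{\lambda+(\log K)/K}, \]
which is $o(\lambda^{1/4})$ as $\lambda\to0$. To see this, write $\sum_kX_k=\sum_ia_ir_i$. The coefficients $a_i$ are nonnegative and nonincreasing, vanish for $i>K^2e^{\lambda K}$, and satisfy $\sum_ia_i^2=K$. Let $2^{j/2}Z_j$ be the largest absolute partial sum of the signs in $[2^j,2^{j+1})$, and put $J=\log_2(K^2e^{\lambda K})$. Summation by parts and the Cauchy--Schwarz inequality give
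\[ \Big|\sum_kX_k\Big|\leq\sum_{0\leq j\leq J}2^{j/2}a_{2^j}Z_j\leq\Big(2K\sum_{0\leq j\leq J}Z_j^2\Big)^{1/2}. \]
The $Z_j$ do not depend on the scheme. They are independent and have bounded $\psi_2$-norms, so $\sum_jZ_j^2\lesssim J$ with probability $1-O(K^{-3})$. Lemma \ref{BC} now applies as before.

\section{Schemes that attain the rates}\label{lower_section}

In this section $f$ is one of the functions $\sgn x$, $x^p$ and $-x^p$, where $p\geq2$ and $\sgn0=0$. Put $\psi(\lambda)=\Psi(\lambda)$ for the sign function and $\psi(\lambda)=\lambda^{1/4}$ for the other two. We will move the cut points of a fixed scheme so as to increase $\sum_kf(X_k)$. The next lemma, proved at the end of the section, describes the gain from one move.

\begin{lemma}\label{gain_lemma}
Consider two fixed partitions of one interval into $m$ blocks, with cut points $t_k$ and $t_k+h_k$ for $0\leq k\leq m$, and with all lengths in $[\sigma,2\sigma]$. Let $d$ be an integer with $1\leq d\leq\sigma/8$. Suppose that $0\leq h_k\leq d$ for all $k$, and that $h_k\geq d/2$ for at least $m/2$ indices. Put $\delta=d/\sigma$, denote the blocks by $B_k$ and $B_k'$, and let
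\[ \Delta=\sum_{k=1}^m\big(f(X(B_k'))-f(X(B_k))\big). \]
There is a constant $c_0>0$, depending only on $f$, such that the following hold.
\begin{enumerate}[noitemsep]
\item If $f=\sgn$, $\delta$ is sufficiently small and $m\sqrt\delta\geq1$, then $P\big(\Delta\geq c_0(m\sqrt\delta)^{1/2}\big)\geq c_0$.
\item If $f=\pm x^p$, $\delta\geq1/64$, $\sigma\geq m$ and $m$ is sufficiently large, then $P(\Delta\geq c_0\sqrt m)\geq c_0$.
\end{enumerate}
\end{lemma}

Block lengths are integers, so we concentrate the available growth at widely spaced indices, where it can be shared among many moves. For small $\lambda$, let $T$ and $s$ be the largest powers of two with $T\leq\lambda^{-1/2}$ and $s\leq\lambda^{-1/4}$.

\begin{definition}
Suppose that an increasing scheme has $\sigma=n_a\geq1/(16\lambda)$, and put $G=\lceil\lambda\sigma s\rceil$. Call the indices $a+s/2,\ a+3s/2,\ \ldots,\ a+T-s/2$ \textit{kinks}. The interval $(a,a+T]$ is a \textit{standard $\lambda$-window} if, for $a\leq i<a+T$,
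\[ n_{i+1}-n_i=\begin{cases}1+G&\text{if $i$ is a kink},\\ 1&\text{otherwise}.\end{cases} \]
\end{definition}

For small $\lambda$ we have $s/16\leq G\leq2\lambda\sigma s$, and therefore
\begin{align}\label{growth}
n_{a+T}\leq\sigma+T+2\lambda T\sigma\leq2\sigma .
\end{align}

\begin{lemma}\label{boost_lemma}
For sufficiently small $\lambda$, there is a procedure that reads the digits of a standard $\lambda$-window and moves its interior cut points. It keeps the scheme increasing, leaves the first and last blocks of the window unchanged, and never decreases the sum of $f(X_k)$ over the window. If it is applied to $R\geq1$ disjoint standard $\lambda$-windows of a fixed scheme, then with probability at least $1-Ce^{-cR}$ the total increase is at least $cRT\psi(\lambda)$.
\end{lemma}

\begin{proof}
Let $I=(a',a'+m]$ be a dyadic subinterval of a standard window, with $m\geq4s$. Put $\chi_I=1$ at the kinks in its first and last quarters, $\chi_I=-1$ at the kinks in its two middle quarters, and $\chi_I=0$ elsewhere. Define the integer-valued function
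\[ h_I(k)=\sum_i\chi_I(i)\max(k-i,0). \]
Since $\sum_i\chi_I(i)=\sum_ii\chi_I(i)=0$, it vanishes for $k\leq a'+s/2$ and for $k\geq a'+m-s/2$. It is symmetric about the midpoint of $I$ and nondecreasing on the first half, with
\[ h_I(a'+m/4)=\frac{m^2}{32s},\qquad h_I(a'+m/2)=\frac{m^2}{16s}. \]
Adding $gh_I$ to the cut points, for a positive integer $g$, changes $n_{i+1}-n_i$ by $g\chi_I(i)$. It leaves the first and last blocks of the window unchanged. As long as the scheme stays increasing, all lengths in the window therefore stay in $[\sigma,2\sigma]$. The move has the form described in Lemma \ref{gain_lemma}, with $d=gm^2/(16s)$.

For $f=\pm x^p$, take $I$ to be the whole window and $g=G$. The scheme stays increasing, and $1/64\leq\delta\leq1/8$. Make the move exactly when it increases the sum. By Lemma \ref{gain_lemma}, each window independently gains at least $c_0\sqrt T$ with probability at least $c_0$. As $\sqrt T\asymp T\lambda^{1/4}$, the Chernoff bound proves the lemma in this case.

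For $f=\sgn$ we use many scales, following the idea of Leighton and Shor \cite{LS}. Let $b\geq4$ be an absolute power of two, to be chosen below. Let $m_j=Tb^{-j}$, $0\leq j<J$, be all the numbers of this form that are at least $\lambda^{-1/3}$. Then $J\asymp\log(1/\lambda)$. Put
\[ H=\lceil2\sqrt J\rceil,\qquad g=\lfloor G/H\rfloor\asymp\lambda\sigma s/H . \]
At stage $j=0,1,\ldots,J-1$, divide each window into intervals $I$ of length $m_j$. Let $y_I$ be the sum of $\chi_{I'}$ over the larger intervals $I'\supset I$ on which a move has been made, evaluated at a kink of $I$. The choice of kink is irrelevant, because $I$ lies in one quarter of each $I'$. Call $I$ \textit{open} if $y_I>-H$. On each open interval, add $gh_I$ exactly when this increases the sum of the signs of the samples. The scheme would stay increasing in either case, since the increment at a kink of $I$ is at least $1+G+g(y_I-1)\geq1+G-gH\geq1$.

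Whatever moves have been made, at least three quarters of the intervals at each stage are open. Indeed, fix the moves and choose a kink uniformly at random. The successive values of $y_I$ at this kink form a martingale that starts at $0$ and has increments bounded by $1$. The mean of $y_I^2$ is thus at most $J\leq H^2/4$.

At stage $j$ the relative displacement is $\delta\asymp\lambda m_j^2/H\leq1/H$. Also $m_j\sqrt\delta\gtrsim\lambda^{-1/6}H^{-1/2}$. For small $\lambda$, Lemma \ref{gain_lemma} therefore applies, with
\[ (m_j\sqrt\delta)^{1/2}\asymp m_j(\lambda/H)^{1/4}. \]

The earlier moves depend on the digits, and we handle this by a union bound. There are $Rb^j$ intervals at stage $j$, and at most $2^{2Rb^{j-1}}$ possible lists of earlier moves. Fix one such list, without conditioning on the event that the procedure produces it. It defines a fixed scheme, whose open intervals use disjoint sets of digits. By Lemma \ref{gain_lemma} and the Chernoff bound, outside an event of probability $\exp(-c_1Rb^j)$, at least $c_0Rb^j/2$ of these intervals offer a gain $\gtrsim m_j(\lambda/H)^{1/4}$. The constant $c_1>0$ does not depend on $b$.

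Choose $b$ so large that $(2\log2)/b\leq c_1/2$. The total failure probability over all lists and stages is then at most $\sum_j\exp(-c_1Rb^j/2)\leq Ce^{-cR}$. Outside this event every stage gains $\gtrsim RT(\lambda/H)^{1/4}$. The total gain is
\[ \gtrsim RTJ(\lambda/H)^{1/4}\asymp RT\lambda^{1/4}J^{7/8}\asymp RT\Psi(\lambda).\qedhere \]
\end{proof}

We also need to know that the starting scheme has a small error. For any fixed increasing scheme,
\begin{align}\label{base}
P\bigg(\Big|\sum_{k\leq K}f(X_k)-K\int f\,d\Phi\Big|>K^{2/3}\bigg)=O(K^{-5}).
\end{align}
Indeed, the difference has expectation $O(\log K)$ by symmetry and (P2). The summands are independent and have bounded moments of each order, so the centered sum has $30$th moment $O(K^{15})$. Markov's inequality gives \eqref{base}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{main_result}]
Since $\cS(K,\lambda)$ grows with $\lambda$, we may assume that $\lambda\geq1/(4K)$ is small. Put $n_k=k$ for $k\leq\lceil K/2\rceil$. Continue with as many consecutive standard $\lambda$-windows as fit up to index $K$, say $R$ of them, and finish with increments $1$. Then $RT\asymp K$ and $R\gtrsim\sqrt K$.

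The quantity $n_k+K-k$ initially equals $K$. By \eqref{growth}, each window multiplies it by at most $1+2\lambda T$. As $RT\leq K/2$, we get $n_K\leq Ke^{\lambda K}$. The procedure of Lemma \ref{boost_lemma} does not change $n_K$, so it produces a scheme in $\cS(K,\lambda)$. Since $K\psi(\lambda)\gtrsim K^{3/4}$, that lemma and \eqref{base} show that, with probability $1-O(K^{-3})$, this scheme satisfies
\[ \frac1K\sum_{k\leq K}f(X_k)-\int f\,d\Phi\gtrsim\psi(\lambda). \]

For $f=\sgn$, the left side equals $1-\widehat F_K(0)-\widehat F_K(0-)\leq2\Kol_K$, which proves part 1. For $f=\pm x^p$, we obtain the lower bounds for $\pm\Mom_{K,p}$, and hence for $\Was_{K,p}$. Finally, integration by parts and the Cauchy--Schwarz inequality give
\[ \Mom_{K,2}^2\leq4\,\Was_{K,0}\,\Was_{K,2}. \]
The scheme obtained for $f=x^2$ has $\Mom_{K,2}\gtrsim\lambda^{1/4}$. It also has $\Was_{K,2}\lesssim\lambda^{1/4}$ by the upper bound. Therefore $\Was_{K,0}\gtrsim\lambda^{1/4}$.
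\end{proof}

So far the scheme was allowed to depend on $K$. Since the procedure works on one window at a time, a single infinite scheme can attain the rate for all large $K$.

\begin{theorem}\label{infinite_result}
Let $\omega$ be Schnorr random.
\begin{enumerate}
\item Every increasing scheme with $n_k\leq2k$ satisfies $\Kol_K\lesssim K^{-1/4}(\log K)^{7/8}$ for all large $K$. Some such scheme, computable from $\omega$, satisfies $\Kol_K\asymp K^{-1/4}(\log K)^{7/8}$ for all large $K$.
\item Let $0<\lambda<1$. Every increasing scheme with $\limsup_kk^{-1}\log n_k\leq\lambda$ satisfies $\limsup_K\Kol_K\lesssim\Psi(\lambda)$. Some such scheme, computable from $\omega$, satisfies $\liminf_K\Kol_K\gtrsim\Psi(\lambda)$.
\end{enumerate}
For each integer $p\geq2$, the same statements hold for $|\Mom_{K,p}|$, with the rates $K^{-1/4}$ and $\lambda^{1/4}$ and with schemes and constants depending on $p$.
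\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{main_result}, applied with the parameters $(\log2)/K$ and $\min(2\lambda,1)$.

For part 1, put $n_k=k$ for $k\leq2^{i_0}$, where $i_0$ is large. For $i\geq i_0$, fill $(2^i,2^{i+1}]$ with standard $\lambda_i$-windows, where $\lambda_i=2^{-i}/16$. Their length divides $2^i$. We claim that $n_k-k\leq2^{i-1}$ at $k=2^i$. If this holds for $i$, then $n_k-k+2^{i+1}$ starts at no more than $\frac52\cdot2^i$. By \eqref{growth} it grows by a factor of at most $e^{1/8}<6/5$ over the range, which proves the claim for $i+1$. Now apply the procedure to every window. The lengths at the indices $2^i$ are unchanged, and $n_k-k$ is still nondecreasing. Hence $n_k\leq2k$ for all $k$.

For part 2, choose a sufficiently small power of two $\lambda'\asymp\lambda$ with $\lambda'\leq\lambda/3$. Put $n_k=k$ for $k\leq1/\lambda'$, continue with standard $\lambda'$-windows forever, and apply the procedure to each. By \eqref{growth}, a window multiplies the block length by at most $1+3\lambda'T$. The exponential growth rate is thus at most $\lambda$.

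Both schemes are computable from $\omega$. Fix a large $K$ and compare $\sum_{k\leq K}f(X_k)$ before and after the procedure. No complete window decreases this sum. In part 1, apply Lemma \ref{boost_lemma} to the last complete range $(2^i,2^{i+1}]$ before $K$, which gains $\gtrsim K\psi(1/K)$. In part 2, apply it to all complete windows, which gain $\gtrsim K\psi(\lambda)$. These bounds fail with probability $O(K^{-3})$, with a constant depending on $\lambda$ in part 2.

There is at most one incomplete window, and it contains $O(\sqrt K)$ indices. For $f=\sgn$, it changes the sum by $O(\sqrt K)$. For $f=\pm x^p$, it has only two possible versions. By (P1), all samples in both versions are $O(\sqrt{\log K})$ with probability $1-O(K^{-3})$, and the change is then $O(\sqrt K(\log K)^{p/2})$. These changes and the error in \eqref{base} are negligible compared with the gain. Lemma \ref{BC} completes the proof.
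\end{proof}

Only Lemma \ref{gain_lemma} is left to prove.

\begin{proof}[Proof of Lemma \ref{gain_lemma}]
Suppose that a centered variable $Z$ satisfies $\E Z^2\gtrsim v$ and $\E Z^4\lesssim v^2$. H\"older's inequality gives $\E|Z|\gtrsim\sqrt v$, and the positive part of $Z$ has mean $\E|Z|/2$. The Paley--Zygmund inequality for the positive part then gives
\begin{align}\label{PZ}
P(Z\geq c\sqrt v)\geq c.
\end{align}

Put $\xi_k=f(X(B_k'))-f(X(B_k))$. This variable uses only digits in $(t_{k-1},t_k+d]$. Hence $\xi_k$ and $\xi_l$ are independent for $|k-l|\geq2$, and the variables with indices of one parity are jointly independent. Splitting by parity gives
\begin{align}\label{fourth}
\E(\Delta-\E\Delta)^4\lesssim\Big(\sum_k\E\xi_k^2\Big)^2+\sum_k\E\xi_k^4 .
\end{align}
Call $C_k=(t_{k-1}+d,t_k]$ the \textit{core} of the $k$-th block. It lies in $B_k\cap B_k'$, meets no other block of either partition, and has length between $7\sigma/8$ and $2\sigma$.

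\medskip

\textit{Part 1.} By symmetry, $\E\xi_k=0$. Write the sums of the signs over $B_k$ and $B_k'$ as $Y_k+U_k$ and $Y_k+U_k'$, where $Y_k$ is the sum over $C_k$. The difference $U_k'-U_k$ is a sum of $h_{k-1}+h_k\leq2d$ independent signs. We have $\xi_k\neq0$ exactly when $U_k\neq U_k'$ and $-Y_k$ lies in the closed interval between them.

Given the digits outside the cores, the $\xi_k$ are independent. By (P2), the conditional probability that $\xi_k\neq0$ is $\lesssim|U_k'-U_k|/\sqrt\sigma$. Taking expectations, we get
\[ P(\xi_k\neq0)\lesssim\sqrt\delta,\qquad P(\xi_k\xi_{k+1}\neq0)\lesssim\delta . \]

Suppose that $h_k\geq d/2$. The Paley--Zygmund inequality gives $|U_k'-U_k|\geq\sqrt d/2$ with probability at least $1/12$. Chebyshev's inequality shows that $\max(|U_k|,|U_k'|)>\sqrt\sigma$ has probability at most $3\delta$. When the first event occurs and the second does not, the interval between $U_k$ and $U_k'$ contains at least $\sqrt d/4$ integers of each parity, all in $[-\sqrt\sigma,\sqrt\sigma]$. For small $\delta$, (P2) therefore gives $P(\xi_k\neq0)\gtrsim\sqrt\delta$.

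It follows that $\E\Delta^2\geq cm\sqrt\delta-Cm\delta\gtrsim m\sqrt\delta$ for small $\delta$. Since $m\sqrt\delta\geq1$, inequality \eqref{fourth} gives $\E\Delta^4\lesssim(m\sqrt\delta)^2$. Now apply \eqref{PZ}.

\medskip

\textit{Part 2.} Expand $\Delta$ in the orthonormal functions $r_A=\prod_{i\in A}r_i$. For $|A|=p$, the coefficient of $r_A$ in $X(B)^p$ is $p!\,|B|^{-p/2}$ if $A\subseteq B$, and zero otherwise.

Take an index $k$ with $h_k\geq d/2$. Let $A$ consist of one position in $(t_k,t_k+h_k]$ and $p-1$ positions in $C_k$. Then $A\subseteq B_k'$. Because $p\geq2$, the set $A$ meets both $B_k$ and $B_{k+1}$, so it is contained in no block of the first partition. Its coefficient in $\Delta$ thus has absolute value $\gtrsim\sigma^{-p/2}$. There are $\gtrsim m\sigma^p$ such sets in total, so the variance of $\Delta$ is $\gtrsim m$.

By \eqref{fourth}, $\E(\Delta-\E\Delta)^4\lesssim m^2$. By (P2), $|\E\Delta|\lesssim m/\sigma\leq1$. For large $m$, the claim follows from \eqref{PZ} with $v=m$.
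\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} J.-Y. Audibert and O. Bousquet, Combining PAC-Bayesian and generic chaining bounds, \textit{J. Mach. Learn. Res.} 8 (2007), 863--889.

\bibitem{Cont} R. Cont, $p$-roughness of paths and invariance of $p$-th variation, arXiv:2609.18855, 2026.

\bibitem{CD} R. Cont and P. Das, Quadratic variation and quadratic roughness, arXiv:1907.03115.

\bibitem{DOS} M. Davis, J. Ob\l\'oj and P. Siorpaes, Pathwise stochastic calculus with local times, arXiv:1508.05984.

\bibitem{DW} J. Ding and M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, \textit{Duke Math. J.} 172 (2023).

\bibitem{DH} R. G. Downey and D. R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{Finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \textit{Ann. Probab.} 20 (1992), 1893--1901.

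\bibitem{Kamae} T. Kamae, Subsequences of normal sequences, \textit{Israel J. Math.} 16 (1973), 121--149.

\bibitem{LS} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, \textit{Combinatorica} 9 (1989), 161--187.

\bibitem{OPW} F. Otto, M. Palmieri and C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471, 2025.

\bibitem{Takahashi} H. Takahashi, Algorithmic analogies to Kamae--Weiss theorem on normal numbers, arXiv:1106.3153.

\bibitem{Talagrand} M. Talagrand, \textit{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014.

\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{VM} A. Vuerinckx and Y. Moreau, Central limit theorems for Martin-L\"of random numbers, arXiv:2003.14025, 2020.

\end{thebibliography}

\end{document}
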